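# Levels and the Number of Integer Variables in Knapsack and Assignment Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A knapsack with two distinct weights is described exactly by indexing its linear relaxation by one integer, the item count, and tightening the capacity on each level. We study how many integer indices are needed in general. In the original variables, we construct $n$-item knapsacks that need $n-O(\log n)$ indices, even with exact level capacities. This answers a question of Bader, Hildebrand, Weismantel and Zenklusen up to the logarithmic term. For arbitrary mixed-integer extended formulations of a polytope with $k$ integer variables, we prove that a single level approximates a fraction $(16M^2)^{-k}$ of any given family of vertices to relative accuracy $1/M$. With known lower bounds for linear programs, this shows that polynomial-size formulations need $\Theta(t)$ integer variables for the cut polytope on $t$ nodes and, in the worst case, for generalized assignment with $t$ agents and two weights. For infinitely many $n$, it also gives $n$-item knapsacks and $n$-node stable set problems whose polynomial-size formulations need $\Omega(n/(\log\log n)^2)$ integer variables.

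**Subject classifications:** Programming: integer: theory: lower bounds for mixed-integer formulations.

**Keywords:** extended formulation; integer variables; knapsack polytope; generalized assignment.

## 1 Introduction

The textbook model for assigning indivisible items to capacitated resources has one binary variable for every item and resource. Often far fewer integer decisions suffice, because once a few aggregate quantities are fixed, the rest of the model is a linear program with integral vertices. We call these quantities *indices*, and the linear program obtained by fixing them a *level*.

Anjum, Desai and Murthy (2026) analyze the case of a single index, the number of items that a resource serves. With the tightest capacity on each level, they show that the levels describe the integer hull precisely when the weights take at most two values or the capacity is extreme at every level. No agent of the standard generalized assignment benchmarks passes this test.

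This raises two questions. First, can a better chosen short list of indices make every knapsack exact? Second, if not, do auxiliary variables and additional constraints help? We answer both negatively. The contribution is theoretical, and no result rests on computation.

### 1.1 Contributions

**Indices in the original variables.** For every $n$ we construct a knapsack on which every exact system of linear indices has $n-O(\log n)$ members (Theorem 1). The indices may have arbitrary integer coefficients, and each level may use its exact capacity. Since $n-2$ indices suffice for $n\ge4$ (Bader et al., 2018), this determines the worst case up to an additive logarithmic term.

**One level approximates many vertices.** Our main tool applies to every mixed-integer formulation of a polytope. Its $k$ integer variables may take arbitrarily many values, so counting levels gives no information. Nevertheless, one level comes within relative distance $1/M$ of a fraction $(16M^2)^{-k}$ of any given family of vertices (Theorem 2). At fixed accuracy, a general integer variable is therefore worth only a constant number of bits.

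**Tight bounds for cuts and assignment.** There is a constant $c>0$ such that, for large $t$, every formulation of the cut polytope on $t$ nodes with at most $2^{t^c}$ inequalities has more than $t/8$ integer variables. The same holds for a generalized assignment instance with $2t+1$ agents and two distinct weights. Both bounds are optimal up to a constant factor (Corollaries 1 and 2). In the second case, the matching formulation imposes integrality only on item counts.

**Knapsacks with auxiliary variables.** For infinitely many $n$, there is an $n$-item knapsack for which every formulation with at most $n^{\log n}$ inequalities has $\Omega(n/(\log\log n)^2)$ integer variables. The same holds for stable sets (Theorem 5). Under this size restriction, the matching polytope on $n$ nodes needs $\Omega(n/\log\log n)$ integer variables (Corollary 3).

### 1.2 Related Literature

Bader et al. (2018) study reformulations that keep the linear relaxation and require $k$ integer linear forms to take integer values; see also Paat et al. (2022). For knapsacks they prove the upper bound $n-2$, give instances that need about $n/2$ forms, and ask for the worst-case number.

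Hildebrand et al. (2017) initiated lower bounds that allow auxiliary variables. The closest work to ours is by Cevallos et al. (2018). They use the flatness theorem to convert a formulation with $m$ inequalities and $k$ integer variables into an $\varepsilon$-approximate linear formulation of size $m(1+k/\varepsilon)^{O(k)}$. This gives $\Omega(n/\log n)$ integer variables for the cut and matching polytopes on $n$ nodes. For knapsacks they obtain $\Omega(\sqrt n/\log n)$ and leave open whether $o(n)$ suffice. Schade et al. (2024), building on Göös et al. (2018), raise the bound for knapsack and stable set to $\Omega(n/\log^2 n)$. These results allow formulations of much larger size than ours do.

A recent preprint (arXiv:2612.35578) proves extension complexity $2^{\Omega(n)}$ for $n$-item knapsacks. Even a bound of that order yields at most $\Omega(n/\log n)$ integer variables through the conversion of Cevallos et al., because of its factor $k^{O(k)}$. We remove this factor. None of our results depends on that preprint.

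**Relation to prior results.** To our knowledge, Theorems 1–5 and their corollaries are new. The following ingredients are not:

- Integer centerpoints come from Basu and Oertel (2017) and rest on the theorem of Doignon (1973).
- Residue classes are used to obtain lattice points as convex combinations by Lubin et al. (2022) and Dadush et al. (2023).
- Covering caps by symmetric regions goes back to Macbeath (1952) and Bárány and Larman (1988).
- The volume estimate in Lemma 2 is a weighted form of an inequality of Milman and Pajor (2000), with an entropy proof of the kind used by Huang et al. (2022).

We also use three published lower bounds for linear programs, stated below as Facts 1–3. Table 1 compares the main results with earlier ones.

**Table 1: Main results, their settings, and earlier bounds.**

| Result | Setting | Earlier bound |
|---|---|---|
| $n-O(\log n)$ indices for knapsack (Thm. 1) | original variables; original or exact level capacities | about $n/2$ |
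| More than $t/8$ integer variables for cuts (Cor. 1) | size at most $2^{t^c}$; large $t$ | $\Omega(t/\log t)$ |
| Elimination of integer variables at cost $O(h)(16M^2)^k$ (Thm. 4) | down-closed 0/1 polytopes in $\mathbb R^h$; accuracy $1/M$ | $(1+kM)^{O(k)}$ |
| $\Omega(n/(\log\log n)^2)$ for knapsack and stable set (Thm. 5) | size at most $n^{\log n}$; infinitely many $n$ | $\Omega(n/\log^2 n)$ |
| $\Omega(n/\log\log n)$ for matching (Cor. 3) | size at most $n^{\log n}$ | $\Omega(n/\log n)$ |

**Organization.** Section 2 defines the two models, and Section 3 treats indices in the original variables. Section 4 proves the theorem on levels. Section 5 applies it to cuts and assignment, and Section 6 to knapsacks. Section 7 concludes.

## 2 Model and Levels

Logarithms are to base two. A knapsack has $n$ items with integer weights $0<d_j\le u$. We write $d(x)=\sum_j d_jx_j$ and identify a set $T$ of items with its incidence vector $\mathbf 1_T$. A *feasible load* is a set $T$ with $d(T)\le u$, and the knapsack polytope is the convex hull of the feasible loads.

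An *indexing* with $k$ indices is a matrix $W\in\mathbb Z^{k\times n}$. For every value $\ell\in\mathbb Z^k$ that $W$ takes on a feasible load, let $u^*_\ell$ be the largest weight of a feasible load with that value, and put

$$P_\ell=\{x\in[0,1]^n:\ Wx=\ell,\ d(x)\le u^*_\ell\}.$$

The indexing is *exact* if $\operatorname{conv}\bigcup_\ell P_\ell$ is the knapsack polytope. The all-ones row gives the cardinality indexing of Anjum et al. (2026). Bader et al. (2018) use the capacity $u$ on every level and keep all $\ell\in\mathbb Z^k$. Their relaxation is larger, so a lower bound in our model also holds in theirs.

**Proposition 1.** *A knapsack with $q\ge2$ distinct weights has an exact indexing with $q-1$ indices.*

*Proof.* Let $K_1,\dots,K_q$ be the weight classes, with $K_1$ the heaviest. Index by the numbers of items taken from $K_1\cup K_2,K_3,\dots,K_q$. On a level, $d(x)$ is an increasing affine function of $\sum_{j\in K_1}x_j$. Since $u^*_\ell$ is attained, the capacity constraint is an integer upper bound on this sum. The constraints then form a laminar system with integer right-hand sides, so the level is integral. □

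The second model allows auxiliary variables. A *formulation* of a polytope $P$, of *size* $m$ and with $k$ *integer variables*, consists of a polyhedron $Q$ and affine maps $\pi$ and $\sigma$ such that

$$P=\operatorname{conv}\{\pi(z):\ z\in Q,\ \sigma(z)\in\mathbb Z^k\}.$$

Here $Q$ is described by $m$ inequalities and any number of equations. Neither the coefficients nor the ranges of the integer variables are restricted. The *levels* are the polyhedra $Q_\ell=\{z\in Q:\sigma(z)=\ell\}$ for $\ell\in\mathbb Z^k$. The smallest size of a formulation with $k=0$ is the extension complexity $\operatorname{xc}(P)$.

Three properties follow from the definition.

1. Every level satisfies $\pi(Q_\ell)\subseteq P$ and $\operatorname{xc}(\pi(Q_\ell))\le m$.
2. Every vertex of $P$ is the image of a point of some level.
3. Faces and affine images of $P$ have formulations with the same $m$ and $k$. For a face, add the equation of a supporting hyperplane to $Q$.

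## 3 Indices in the Original Variables

A straddle, in the sense of Anjum et al. (2026), is a choice of items whose residual capacity separates the weights of two further items. To handle arbitrary indices, we use residuals that separate one item from all later items together.

**Definition 1.** Fix an order of the items. Item $e$ is a *rung* if some set $A_e$ of items preceding $e$ satisfies

$$\sum_{j\text{ after }e}d_j\ \le\ u-d(A_e)\ <\ d_e. \tag{1}$$

**Example 1.** Take the weights $(5,3,4,2,1)$ in this order and $u=8$. The last three items are rungs. The sets with weights $\{5\}$, $\{3,4\}$ and $\{5,3\}$ leave the required residuals $3$, $1$ and $0$.

**Lemma 1.** *If a knapsack has $\rho$ rungs, every exact indexing has at least $\rho-1$ indices.*

*Proof.* Suppose that $W$ has at most $\rho-2$ rows. Then some nonzero vector $g$ supported on the rungs satisfies $Wg=0$ and $d(g)=0$. Let $e$ be the first item in its support, and choose the sign of $g$ so that $g_e>0$.

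All items of $N=\{j:g_j<0\}$ come after $e$. By (1), $T=A_e\cup N$ is a feasible load. Since $g$ vanishes on $A_e$, the point $x=\mathbf 1_T+\delta g$ lies in $[0,1]^n$ for small $\delta>0$. It has the same indices and the same weight as $T$, so it lies in the level of $T$.

By (1), the set $A_e\cup\{e\}$ is infeasible. Hence $\sum_{j\in A_e}x_j+x_e\le|A_e|$ is valid for the knapsack polytope. The point $x$ violates this inequality by $\delta g_e$, so $W$ is not exact. □

**Theorem 1.** *Let $n\ge1$, $\lambda=\lceil\log(n+2)\rceil$ and $h=\lceil\log\lambda\rceil$. There is an $n$-item knapsack on which every exact indexing has at least*

$$n-2\lambda-2h-1=n-2\log n-O(\log\log n)$$

*indices.*

*Proof.* We may assume $n>2\lambda+2h$. We construct a knapsack in which all but at most $2\lambda+2h$ items are rungs.

*Step 1: the items.* Let $H=2^h$, so that $H\ge\lambda\ge2$. For each position $b\in\{1,\dots,n+1\}$, put $\beta_b=(2H)^{n+1-b}$, and let

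$$u=H\sum_{b=1}^{n+1}\beta_b.$$

For $1\le b\le n$ and $0\le i<h$, the *main item* $(b,i)$ has weight $2^i\beta_b$.

Write each position with $\lambda$ binary digits. For each parity $p\in\{0,1\}$, introduce *control items* of weights

$$a_{p,s}=\sum_{\substack{b\equiv p\ (\mathrm{mod}\ 2)\\ \text{digit $s$ of $b$ is }0}}\beta_b\quad(0\le s<\lambda),\qquad o_{p,i}=(H-2^i+1)\sum_{b\equiv p\ (\mathrm{mod}\ 2)}\beta_b\quad(0\le i<h).$$

Discard controls of weight zero. All weights are at most $u$. Order the controls first, followed by the main items in decreasing order of weight.

*Step 2: the set $A_e$.* Fix a main item $e=(l,i)$. Select the control $o_{p,i}$ with $p\equiv l$. Select also the controls $a_{1-p,s}$ for which digit $s$ of $l+1$ is $1$. The residual capacity is then $\sum_b\varphi_b\beta_b$, where

$$\varphi_b=\begin{cases}2^i-1,& b\equiv l\pmod 2,\\ H-|\{s:\text{digit $s$ is $1$ in $l+1$ and $0$ in $b$}\}|,& b\not\equiv l\pmod 2.\end{cases}$$

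Thus $0\le\varphi_b\le H$ for all $b$, and $\varphi_{l+1}=H$.

If $b<l+1$, some digit is $1$ in $l+1$ and $0$ in $b$. Hence $\varphi_b\le H-1$ for every $b<l$. For each such $b$, the binary expansion of $\varphi_b$ gives main items at position $b$ of total weight $\varphi_b\beta_b$. Let $A_e$ consist of these items and the selected controls. All of them precede $e$, and

$$u-d(A_e)=(2^i-1)\beta_l+\tau,\qquad\text{where }\tau=\sum_{b>l}\varphi_b\beta_b.$$

*Step 3: the inequalities (1).* We have $\sum_{b>l}\beta_b<\beta_l/(2H-1)$. Therefore $\tau<\beta_l$, and the residual is less than $2^i\beta_l=d_e$.

The items after $e$ at position $l$ weigh $(2^i-1)\beta_l$ in total. Those at later positions weigh at most

$$\frac{H-1}{2H-1}\,\beta_l\ \le\ \frac{\beta_l}{2}\ =\ H\beta_{l+1}\ \le\ \tau.$$

So every main item is a rung.

Finally, delete items from the end of the order until exactly $n$ remain. This preserves (1) for the remaining main items, of which there are at least $n-2\lambda-2h$. Lemma 1 completes the proof. □

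These knapsacks have at most $n$ distinct weights. Hence the bound of Proposition 1, roughly one index per weight, is asymptotically optimal as well.

## 4 One Level Approximates Many Vertices

The argument of Section 3 uses the inequalities of the levels. For an arbitrary formulation these are unknown, so we work in the space of its integer variables. We begin with a covering lemma.

**Lemma 2.** *Let $F\subseteq\mathbb R^p$ be a polytope with $0$ in its interior, let $C=F\cap(-F)$, and let $M\ge1$. There is a vector $\theta$ with the following property. Every finite set $S\subseteq\{x\in F:\theta^\top x\le0\}$ has a subset $N$ with $|N|\le(8M)^p$ and $S\subseteq N+C/M$.*

*Proof.* The function $\theta\mapsto\int_Fe^{-\theta^\top x}dx$ tends to infinity with $\|\theta\|$, because $0$ is an interior point of $F$. Let $\theta$ minimize it, and let $Z$ be the minimum. The gradient vanishes at $\theta$, so the probability density $f(x)=e^{-\theta^\top x}/Z$ on $F$ has mean zero.

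*Step 1: the volume of $C$.* Let $Y$ be the average of two independent points with density $f$. Then $\mathbb EY=0$, and $Y$ has density

$$g(y)=2^pZ^{-2}e^{-2\theta^\top y}\operatorname{vol}\big(F\cap(2y-F)\big).$$

This density is bounded, and it is log-concave by the Brunn–Minkowski inequality. Jensen's inequality and the nonnegativity of relative entropy give

$$\ln g(0)\ \ge\ \mathbb E\ln g(Y)\ \ge\ \mathbb E\ln f(Y)\ =\ -\ln Z.$$

Since $g(0)=2^pZ^{-2}\operatorname{vol}(C)$, we obtain

$$\operatorname{vol}(C)\ge2^{-p}Z. \tag{2}$$

*Step 2: packing.* Put $\delta=1/(2M)$. Choose a maximal set $N\subseteq S$ for which the translates $s+\delta C$, $s\in N$, are pairwise disjoint. By maximality and the symmetry of $C$, we have $S\subseteq N+2\delta C=N+C/M$.

The sets $\frac12(s+\delta C)$, $s\in N$, are pairwise disjoint and lie in $F$ by convexity. Each is symmetric about $s/2$, and $\theta^\top s\le0$. By Jensen's inequality and (2), the integral of $e^{-\theta^\top x}$ over each of them is at least

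$$e^{-\theta^\top s/2}(\delta/2)^p\operatorname{vol}(C)\ \ge\ (\delta/4)^pZ.$$

These integrals sum to at most $Z$, so $|N|\le(4/\delta)^p=(8M)^p$. □

The next lemma uses the theorem of Doignon (1973): a finite family of convex sets in $\mathbb R^k$ has a common integer point if every subfamily of at most $2^k$ sets has one. By an affine change of coordinates, the same holds for every translate of $M\mathbb Z^k$.

**Lemma 3.** *Let $\mu$ be a probability measure on a finite set $S\subseteq\mathbb Z^k$, and let $M\ge2$ be an integer. There is a point $\ell\in\mathbb Z^k$ such that*

$$\mu\Big\{s\in S:\ \ell\in\big(1-\tfrac1M\big)s+\tfrac1M\operatorname{conv}(S)\Big\}\ \ge\ (16M^2)^{-k}.$$

*Proof. Step 1: a residue class.* Choose a coset $\Lambda$ of $M\mathbb Z^k$ in $\mathbb Z^k$ such that $S_1=S\cap\Lambda$ has $\mu(S_1)\ge M^{-k}$.

*Step 2: a central lattice point.* Consider the sets $\operatorname{conv}(T)$ with $T\subseteq S_1$ and $\mu(S_1\setminus T)<2^{-k}\mu(S_1)$. By the union bound, any $2^k$ of them share a point of $S_1$. By Doignon's theorem, all of them share a point $y\in\Lambda$. In particular, $y\in\operatorname{conv}(S_1)$.

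Every closed halfspace $E$ containing $y$ satisfies

$$\mu(S_1\cap E)\ \ge\ 2^{-k}\mu(S_1)\ \ge\ (2M)^{-k}. \tag{3}$$

Otherwise $T=S_1\setminus E$ would give a member of the family that does not contain $y$.

*Step 3: a cap of large measure.* Let $F$ be the face of $\operatorname{conv}(S_1)$ that has $y$ in its relative interior. Apply Lemma 2 to $F-y$ within its linear span. This gives a vector $\theta$ and the set $C=(F-y)\cap(y-F)$. If $F=\{y\}$, take $\theta=0$ and $C=\{0\}$, for which the conclusion of Lemma 2 is trivial. Let

$$S_2=\{s\in S_1\cap F:\ \theta^\top(s-y)\le0\}.$$

Choose $a$ such that $a^\top(x-y)\le0$ on $\operatorname{conv}(S_1)$, with equality exactly on $F$; the choice $a=0$ is allowed. Since $S_1$ is finite, for small $\eta>0$ the set

$$\{x:\ (a-\eta\theta)^\top(x-y)\ge0\}$$

meets $S_1$ exactly in $S_2$. This set is a closed halfspace containing $y$, or the whole space. By (3), $\mu(S_2)\ge(2M)^{-k}$.

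*Step 4: the point $\ell$.* By Lemma 2, there is $s_0\in S_2$ such that $S_3=\{s\in S_2:s_0-s\in C/M\}$ satisfies

$$\mu(S_3)\ \ge\ (8M)^{-k}(2M)^{-k}=(16M^2)^{-k}.$$

Put $\ell=s_0+(y-s_0)/M$. This point is integral because $y$ and $s_0$ both lie in $\Lambda$. For every $s\in S_3$,

$$\ell=\big(1-\tfrac1M\big)s+\tfrac1M\big(y+(M-1)(s_0-s)\big).$$

Here $(M-1)(s_0-s)\in C\subseteq F-y$. Hence $y+(M-1)(s_0-s)$ lies in $F\subseteq\operatorname{conv}(S)$. □

**Theorem 2.** *Let a polytope $P$ have a formulation with $k$ integer variables. Let $(v_i)_{i\in I}$ be a finite nonempty family of vertices of $P$, with repetitions allowed, and let $M\ge2$ be an integer. There are a level $Q_\ell$ and a set $A\subseteq I$ with*

$$|A|\ \ge\ (16M^2)^{-k}|I|$$

*such that, for every $i\in A$, the set $\pi(Q_\ell)$ contains a point $(1-\frac1M)v_i+\frac1Mw_i$ with $w_i\in\operatorname{conv}\{v_j:j\in I\}$.*

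*Proof.* For each $i$, choose $z_i\in Q$ with $\pi(z_i)=v_i$ and $\sigma(z_i)\in\mathbb Z^k$. Apply Lemma 3 to the distribution of $\sigma(z_i)$ for a uniformly random $i\in I$. We obtain $\ell\in\mathbb Z^k$ and a set $A$ of the stated size such that, for each $i\in A$,

$$\ell=\big(1-\tfrac1M\big)\sigma(z_i)+\tfrac1M\sigma(z_i')\quad\text{for some }z_i'\in\operatorname{conv}\{z_j:j\in I\}.$$

The point $(1-\frac1M)z_i+\frac1Mz_i'$ lies in $Q_\ell$. Its image has the required form with $w_i=\pi(z_i')$. □

## 5 Tight Bounds for Cuts and Generalized Assignment

For $x\in\{0,1\}^t$, let $\delta(x)$ be the cut vector with entries $|x_i-x_j|$ for $i<j$. The cut polytope $\mathrm{CUT}_t$ is the convex hull of these vectors. We use the following special case of the lower bound for maximum cut of Kothari et al. (2017), which strengthens that of Chan et al. (2016).

**Fact 1.** *There is $c_0>0$ such that, for all large $s$, the following holds. If a polytope $P'\supseteq\mathrm{CUT}_s$ satisfies $\max_{y\in P'}w^\top y\le\frac32\max_{y\in\mathrm{CUT}_s}w^\top y$ for every $w\ge0$, then $\operatorname{xc}(P')\ge2^{s^{c_0}}$.*

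The exponent in Fact 1 is sublinear. It suffices because we apply it to a single level.

**Definition 2.** A polytope $P$ *represents cuts on $t$ nodes* if there is an affine map $\phi$ such that

(a) for every $x\in\{0,1\}^t$, some vertex $v_x$ of $P$ has $\phi(v_x)=\delta(x)$; and

(b) every point of $\phi(P)$ is componentwise at most some point of $\mathrm{CUT}_t$.

**Theorem 3.** *There is $c>0$ such that, for all large $t$, the following holds. If $P$ represents cuts on $t$ nodes, every formulation of $P$ of size at most $2^{t^c}$ has more than $t/8$ integer variables.*

*Proof.* Consider a formulation of size $m$ with $k\le t/8$. Apply Theorem 2 with $M=3$ to the family $(v_x)$. Since $\log144<7.2$, we obtain a level $Q_\ell$ and a set $A\subseteq\{0,1\}^t$ with

$$|A|\ \ge\ 2^t\,144^{-t/8}\ \ge\ 2^{t/10}.$$

The entropy bound for binomial sums gives $\sum_{j\le t/100}\binom tj\le2^{0.09t}<|A|$. By the Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972), there is a set $J$ of more than $t/100$ coordinates on which $A$ realizes all $2^{|J|}$ patterns.

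Let $L$ be the projection of $\phi(\pi(Q_\ell))$ onto the pairs inside $J$, and put

$$P'=\{y\ge0:\ y\le\tfrac32y'\text{ for some }y'\in L\}.$$

Then $\operatorname{xc}(P')\le m+t^2$.

For $x\in A$, the set $\phi(\pi(Q_\ell))$ contains $\frac23\delta(x)+\frac13\phi(w_x)$. Here $\phi(w_x)$ is a convex combination of cut vectors, so it is nonnegative. By the choice of $J$, the polytope $P'$ therefore contains every cut vector on $J$.

By (b), every point of $L$ is componentwise at most a point of $\mathrm{CUT}_{|J|}$. Thus $P'$ satisfies the hypothesis of Fact 1, and $m+t^2\ge2^{(t/100)^{c_0}}$. The theorem follows with $c=c_0/2$. □

**Corollary 1.** *The smallest number of integer variables in a polynomial-size formulation of $\mathrm{CUT}_t$ is $\Theta(t)$.*

*Proof.* For the lower bound, take $\phi$ to be the identity. For the upper bound, use binary variables $x_1,\dots,x_t$ and the constraints $|x_i-x_j|\le y_{ij}\le\min\{x_i+x_j,\,2-x_i-x_j\}$. □

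In generalized assignment, every job goes to exactly one agent for which it is eligible, subject to the capacities of the agents. The assignment polytope is the convex hull of the feasible assignments.

**Corollary 2.** *(a) If each of $R$ agents sees at most two distinct weights, the assignment polytope has a polynomial-size formulation with at most $2R$ integer variables.*

*(b) For all large $t$, there is an instance with $2t+1$ agents, $t^2$ jobs and weights in $\{1,t-1\}$ for which every formulation of size at most $2^{t^c}$ has more than $t/8$ integer variables.*

*Proof.* (a) In the standard linear relaxation, require integrality of the number of jobs of each weight at each agent. On a level, the load of every agent is constant. A nonempty level is therefore a transportation polytope with integer data, and it is integral.

(b) For $i\in\{1,\dots,t\}$ and $b\in\{0,1\}$, create an agent $(i,b)$ of capacity $t-1$. Add an outside agent of capacity $t^2$. There are two kinds of jobs:

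- For each $i$, a heavy job of weight $t-1$ is eligible for $(i,0)$ and $(i,1)$.
- For each $i<j$ and each $b$, a light job $(i,j,b)$ of weight $1$ is eligible for $(i,b)$, $(j,b)$ and the outside agent.

Let $\phi_{ij}$ be one minus the number of jobs among $(i,j,0)$ and $(i,j,1)$ that go to the outside agent.

In a feasible assignment, heavy job $i$ fills one of its two agents. Let $(i,x_i)$ be the other one. If $x_i=x_j$, then job $(i,j,1-x_i)$ must go outside. Hence $\phi\le\delta(x)$.

Conversely, fix any $x$. Agent $(i,x_i)$ has room for all $t-1$ light jobs that are eligible for it. Sending a light job outside only when both of its other agents are full gives an assignment with $\phi=\delta(x)$. The polytope therefore represents cuts on $t$ nodes, and Theorem 3 applies. □

Anjum et al. (2026) show that, for agents with two weights, counts yield the Dantzig–Wolfe bound. Corollary 2 adds that counts also give a worst-case optimal number of integer variables for the whole problem, up to a constant factor.

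## 6 Knapsacks With Auxiliary Variables

The known reductions from $\mathrm{CUT}_t$ to knapsack use on the order of $t^2$ items, so Section 5 gives little for a single resource. We instead combine many small sparse instances.

### 6.1 Products

Call $P\subseteq\mathbb R^h_{\ge0}$ *down-closed* if $0\le x'\le x\in P$ implies $x'\in P$. Write $P^r$ for the product of $r$ copies of $P$.

**Theorem 4.** *Let $P\subseteq\mathbb R^h$ be a down-closed 0/1 polytope, and suppose that $P^r$ has a formulation of size $m$ with $k$ integer variables. Let $M\ge2$ be an integer and $B=(16M^2)^{k/r}$. There is a polytope $P'$ with*

$$P\subseteq P'\subseteq\tfrac{M}{M-1}P\qquad\text{and}\qquad\operatorname{xc}(P')\le\lceil hB\rceil(m+1)+2h.$$

The exponent is $k/r$ even though each integer variable may involve all $r$ factors. For $r=1$, the theorem eliminates $k$ integer variables at a cost that is singly exponential in $k$.

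*Proof.* Say that a polytope $L\subseteq P$ *covers* a vertex $v$ of $P$ if some $y\in L$ satisfies $y\ge(1-\frac1M)v$.

Let $U$ be any nonempty set of vertices of $P$. Apply Theorem 2 to the vertices $U^r$ of $P^r$. It gives a level $Q_\ell$ and a set $A\subseteq U^r$ with $|A|\ge(|U|/B)^r$. The size of $A$ is at most the product of the sizes of its $r$ projections. Hence its projection onto some factor has at least $|U|/B$ elements.

Let $L$ be the projection of $\pi(Q_\ell)$ onto that factor. Then $L\subseteq P$ and $\operatorname{xc}(L)\le m$. Since all points of $P$ are nonnegative, $L$ covers at least $|U|/B$ vertices of $U$.

Start with all vertices of $P$, and repeat this step on those not yet covered. After $\lceil hB\rceil$ steps, at most $2^he^{-h}<1$ vertices remain. Let $L^*$ be the convex hull of the polytopes obtained. The disjunctive formulation of Balas (1998) gives $\operatorname{xc}(L^*)\le\lceil hB\rceil(m+1)$. Put

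$$P'=\{x\ge0:\ (1-\tfrac1M)x\le y\text{ for some }y\in L^*\}.$$

This adds $2h$ inequalities. The polytope $P'$ contains every vertex of $P$. It lies in $\frac M{M-1}P$ because $L^*\subseteq P$ and $P$ is down-closed. □

### 6.2 Knapsack, Stable Set and Matching

Let $\mathrm{STAB}(G)$ be the stable set polytope of a graph $G$. The next statement is the approximation lower bound of Schade et al. (2024), for the sparse graphs that they also use in their knapsack reduction.

**Fact 2.** *There are $\varepsilon,c_1>0$ and, for infinitely many $h$, a graph $G_h$ with $h$ nodes and $O(h)$ edges such that every polytope $P'$ with $\mathrm{STAB}(G_h)\subseteq P'\subseteq(1+\varepsilon/h)\,\mathrm{STAB}(G_h)$ has $\operatorname{xc}(P')\ge2^{c_1h/\log h}$.*

**Theorem 5.** *For infinitely many $n$, there is an $n$-item knapsack polytope for which every formulation of size at most $n^{\log n}$ has $\Omega(n/(\log\log n)^2)$ integer variables. The same holds for stable set polytopes of $n$-node graphs.*

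*Proof. Step 1: stable sets.* Take a large $h$ from Fact 2 and put $r=\lceil2^{h^{1/3}}\rceil$. Let $G$ consist of $r$ disjoint copies of $G_h$, so that $\mathrm{STAB}(G)=\mathrm{STAB}(G_h)^r$.

Suppose that this polytope has a formulation with $k$ integer variables and size $m\le n^{\log n}$, where $n=\Theta(rh)$. Then $\log n=\Theta(h^{1/3})$ and $\log m=O(h^{2/3})$.

Apply Theorem 4 with $M=\lceil h/\varepsilon\rceil+1$, for which $M/(M-1)\le1+\varepsilon/h$. Comparing with Fact 2 and taking logarithms gives

$$\frac{c_1h}{\log h}\ \le\ \frac kr\log(16M^2)+O(h^{2/3}).$$

Since $\log M=O(\log h)$ and $\log h=\Theta(\log\log n)$, we obtain

$$k=\Omega\Big(\frac{rh}{\log^2h}\Big)=\Omega\Big(\frac n{(\log\log n)^2}\Big).$$

The choice $n=rh$ proves the statement for stable sets.

*Step 2: knapsacks.* We use the base-four reduction of Pokutta and Van Vyve (2013), in the sparse form of Schade et al. (2024). As in arXiv:2612.35578, we add one digit per node, which keeps all weights positive.

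List the edges of $G$ and its single nodes as sets $E_1,\dots,E_N$. Create an item of weight $4^j$ for each $j$, and an item of weight $\sum_{j:v\in E_j}4^j$ for each node $v$. Let $u=\sum_j4^j$. The number of items is $n=\Theta(rh)$.

At most three items contribute to any base-four digit, so no carries occur. A load therefore has weight $u$ if and only if exactly one selected item contributes to each digit. The node items of such a load form a stable set, and every stable set extends to such a load.

Hence the face $d(x)=u$ of the knapsack polytope projects onto $\mathrm{STAB}(G)$. A formulation of the knapsack polytope gives one of $\mathrm{STAB}(G)$ with the same $m$ and $k$, and Step 1 applies. □

For matchings we use the theorem of Braun and Pokutta (2015).

**Fact 3.** *Let $P$ be the matching polytope of the complete graph on an even number $h$ of nodes. For a constant $\varepsilon>0$, every polytope $P'$ with $P\subseteq P'\subseteq(1+\varepsilon/h)P$ has $\operatorname{xc}(P')\ge2^{\Omega(h)}$.*

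**Corollary 3.** *Every formulation of size at most $n^{\log n}$ for the matching polytope of the complete graph on $n$ nodes has $\Omega(n/\log\log n)$ integer variables.*

*Proof.* Let $h=2\lceil\log^3n\rceil$ and $r=\lfloor n/h\rfloor$, and let $P$ be as in Fact 3. Setting all edges outside $r$ disjoint $h$-node cliques to zero gives the face $P^r$. Apply Theorem 4 in dimension $\binom h2$ with $M=\lceil h/\varepsilon\rceil+1$. Fact 3 gives

$$\Omega(h)\ \le\ \frac kr\,O(\log h)+O(\log^2n).$$

Hence $k=\Omega(rh/\log h)=\Omega(n/\log\log n)$. □

## 7 Conclusions

A few indices suffice for a knapsack with few distinct weights, but in the worst case almost one index per item is necessary. Auxiliary variables and polynomially many constraints reduce this worst-case number by at most a factor $O((\log\log n)^2)$, for infinitely many $n$. For cuts and for generalized assignment with two weights, the natural formulations use an optimal number of integer variables among those of polynomial size, up to a constant factor.

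The results have limits. They concern formulations that are exact for every linear objective, and they say nothing about solution times. Theorem 1 allows tightened capacities but no further inequalities on the levels. Theorem 5 does not reach a linear bound, so it does not exclude polynomial-size knapsack formulations with $o(n)$ integer variables.

Two questions are not settled here. The first is whether the logarithmic term in Theorem 1 is necessary. The second is the linear bound for knapsacks with auxiliary variables. By Theorem 4 with $r=1$ and the reduction in Theorem 5, it would follow from a lower bound of $2^{\Omega(h)}$ for approximating, within some constant factor greater than one, the stable set polytopes of $h$-node graphs with $O(h)$ edges.
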